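# Helly numbers in singular learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many of the losses in a localized Gibbs posterior are needed to reproduce the asymptotics of its population partition function. The losses vanish at a common interior point where the prior is positive, and all weights are positive rational powers of one large parameter. For holomorphic least-squares losses in $n\ge2$ complex parameters, $n$ of the losses attain the exponent, and $\max(3,2n-2)$ attain the partition function up to a bounded factor. For arbitrary real analytic losses in $d\le3$ parameters, $d$ of them attain the exponent. These numbers are optimal, and for real losses with $d\ge4$ no bound exists. The statements about exponents also hold for the local learning coefficient of a sum of losses.

## 1 Setup and main theorem

### 1.1 Framework

We work with the population losses of Dury's localization framework [1]. Let $W\subseteq\mathbb R^d$ carry a prior probability measure $\mu$, and let $K_1,\dots,K_\ell:W\to[0,\infty)$ be real analytic. Throughout, the losses vanish at a common interior point, which we take to be $0$. None vanishes identically near $0$, and $\mu$ has a positive continuous density there.

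Put $R(w)=\|w\|^2$ and fix positive rationals $\omega_0,\dots,\omega_\ell$. For nonempty $S\subseteq\{1,\dots,\ell\}$, define

$$\mathcal Z_S(A)=\int_W\exp\Big(-A^{\omega_0}R-\sum_{j\in S}A^{\omega_j}K_j\Big)\,\mathrm d\mu. \tag{1}$$

Write $\asymp$ when a ratio is bounded above and below by positive constants. Lemma 2.1 provides an exponent $\Lambda_S$ and a multiplicity $m_S$ with

$$\mathcal Z_S(A)\asymp A^{-\Lambda_S}(\log A)^{m_S-1}\qquad(A\to\infty). \tag{2}$$

Let $\lambda_S$ be the local learning coefficient [2, 3] of $K_S=\sum_{j\in S}K_j$, the supremum of the $s$ for which $K_S^{-s}$ is integrable near $0$. We drop the subscript $S$ for the full family. Then $\Lambda_S\le\Lambda$ and $\lambda_S\le\lambda$.

Call the family *holomorphic* if $\mathbb R^d=\mathbb C^n$ and, near $0$,

$$K_j\asymp\sum_k|g_{jk}|^2$$

for finitely many holomorphic functions $g_{jk}$. An example is a collection of realizable regression tasks, each with finitely many inputs, for one holomorphic model.

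**Example 1.1.** If the $K_j$ are quadratic forms, then $2\lambda_S$ is the rank of $K_S$. Adding losses only when they raise the rank produces a set $S$ with $|S|\le d$ and $\lambda_S=\lambda$.

### 1.2 Subfamilies and the main theorem

The framework of [1] allows any number of losses. At a singular point the learning coefficient is no longer a rank, and it can rise in arbitrarily many small steps as losses are added.

**Question 1.2.** Is there always a subfamily, of size bounded in terms of the dimension alone, that has the exponent of the full family? Can it also have the same multiplicity?

**Theorem 1.3.** *Under the assumptions of Section 1.1, the following hold.*

*(a) If the family is holomorphic on $\mathbb C^n$, then $\Lambda_S=\Lambda$ for some $S$ with $|S|\le n$. Moreover,*

$$\mathcal Z_S(A)\asymp\mathcal Z(A)\quad\text{for some }S\text{ with }|S|\le\max(3,2n-2). \tag{3}$$

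*(b) If $d\le3$, then $\Lambda_S=\Lambda$ for some $S$ with $|S|\le d$.*

*(c) For every $d\ge4$ and $\ell\ge2$, there are $\ell$ polynomial losses on $\mathbb R^d$ and weights such that $\Lambda_S<\Lambda$ for every proper subset $S$.*

*The bounds $n$ and $d$ are optimal, and so is the bound in (3) for $n\ge2$. Each statement about $\Lambda$ also holds for $\lambda$.*

The ratio $\mathcal Z/\mathcal Z_S$ is the acceptance probability when the full population posterior is sampled by rejection from the posterior of $S$. By (3), it stays bounded away from zero. Likewise, if $\lambda_S=\lambda$, the scaled empirical losses for $K_S$ and for the full sum have the same Gamma limit whenever [1, Theorem 1.4] applies to both. Our multiplicity statement concerns the localized integral (1). We do not prove it for $\omega_0=0$ with non-isolated zeros, or for general real losses with $d\le3$.

For monomial losses, Question 1.2 becomes a question about half-spaces. Bounds of this shape then go back to Helly and Steinitz; see [4] for dimensions of intersections and [5] for volumes. General analytic sublevel sets have no such convexity, and we have not found the bounds above in the literature.

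The closest results are the summation formulas of Mustață and Takagi [6, 7]. They imply convexity of the holomorphic exponent in the weights, from which the bound $n$ is a short step. To keep track of logarithms we instead use Berndtsson's theorem on Bergman kernels [8], in the spirit of [9], together with the work of Kollár and Xu on dual complexes [10]. Real thresholds can differ from complex ones and lack several of their properties [11, 12], so part (b) needs a separate argument.

## 2 Reduction to linear programs

### 2.1 Monomial charts

In this section the localizer counts as one of the losses, and the weights vary. For a small ball $B$ about $0$, put

$$\mathcal Y(\theta)=\int_B\exp\Big(-\sum_je^{\theta_j}K_j\Big)\,\mathrm dw,\qquad\theta\ge0.$$

Let $q=d$ in the real case and $q=n$ in the holomorphic case. Resolution of singularities gives finitely many charts $\pi_\alpha$, centered over $0$, whose images cover $B$ (compare [1, Theorem 3.1]). Write their coordinates as $|x_k|=e^{-y_k}$ in the real case and $|x_k|^2=e^{-y_k}$ in the holomorphic case, with $y\in[0,\infty)^q$. Then

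$$K_j\circ\pi_\alpha\asymp e^{-a_{\alpha j}\cdot y},\qquad a_{\alpha j}\in\mathbb N_0^q\setminus\{0\}.$$

The volume element is comparable to $e^{-\beta_\alpha\cdot y}\,\mathrm dy$ times the uniform measure on signs or arguments, where $\beta_{\alpha k}\ge1$. Define

$$Q_\alpha(\theta)=\{y\ge0:a_{\alpha j}\cdot y\ge\theta_j\text{ for all }j\},\qquad I_\alpha(\theta)=\int_{Q_\alpha(\theta)}e^{-\beta_\alpha\cdot y}\,\mathrm dy,$$

and, for $\omega\ge0$,

$$h_\alpha(\omega)=\min_{y\in Q_\alpha(\omega)}\beta_\alpha\cdot y,\qquad\Lambda(\omega)=\min_\alpha h_\alpha(\omega). \tag{4}$$

Let $p(\omega)$ be the largest dimension of a set of minimizers among the charts with $h_\alpha(\omega)=\Lambda(\omega)$.

**Lemma 2.1.** *Uniformly in $\theta\ge0$,*

$$\mathcal Y(\theta)\asymp\operatorname{vol}\{w\in B:K_j\le e^{-\theta_j}\text{ for all }j\}\asymp\sum_\alpha I_\alpha(\theta). \tag{5}$$

*A bounded change of $\theta$ changes these quantities by a bounded factor. For fixed $\omega\ge0$,*

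$$\mathcal Y(L\omega)\asymp e^{-L\Lambda(\omega)}L^{p(\omega)}\qquad(L\to\infty). \tag{6}$$

*Proof.* For $t\ge0$, translation by $t\mathbf 1$ maps $Q_\alpha(\theta-t\mathbf 1)$ into $Q_\alpha(\theta)$. Hence

$$I_\alpha(\theta-t\mathbf 1)\le e^{t|\beta_\alpha|_1}I_\alpha(\theta). \tag{7}$$

This is the dilation argument of [1, Lemma 3.3]. A fixed translation absorbs the units and moves $Q_\alpha(\theta)$ into the preimage of $B$. This proves the second comparison in (5).

Denote the volume in (5) by $V(\theta)$. The first comparison follows from (7) and

$$c\,V(\theta)\le\mathcal Y(\theta)\le\sum_{k\ge0}e^{-k}\,V\big(\theta-\log(k+1)\mathbf 1\big).$$

The polyhedron $Q_\alpha(\omega)$ has nonempty interior and a compact minimizing face, say of dimension $p_\alpha$. Its part with $\beta_\alpha\cdot y\le h_\alpha(\omega)+t$ has volume $\asymp t^{q-p_\alpha}$ for small $t$, and this volume grows polynomially. Substituting $y=Ly'$ gives $I_\alpha(L\omega)\asymp e^{-Lh_\alpha(\omega)}L^{p_\alpha}$, and (6) follows. □

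The complement of $B$ contributes at most $e^{-cA^{\omega_0}}$ to (1), so (2) follows.

By linear programming duality, $h_\alpha$ is the support function of the polytope

$$P_\alpha=\Big\{s\ge0:\sum_js_ja_{\alpha jk}\le\beta_{\alpha k}\text{ for }1\le k\le q\Big\}. \tag{8}$$

Thus $\Lambda(\omega)$ is continuous, piecewise linear, positively homogeneous and nondecreasing. In particular,

$$\Lambda_S\longrightarrow\lambda_S\qquad\text{when }\omega_1=\dots=\omega_\ell=1\text{ and }\omega_0\to0. \tag{9}$$

### 2.2 Sparse slopes

Call $s$ a *slope* if $C_s=\{\omega\ge0:\Lambda(\omega)=s\cdot\omega\}$ has nonempty interior. There are finitely many slopes, and they are nonnegative. Write $\omega_J$ for $\omega$ with its coordinates outside $J$ set to zero.

**Lemma 2.2.** *Let $s$ be a slope with support $J$. Then $p(\omega)\le q-|J|$ on a dense open subset of the interior of $C_s$. In particular, $|J|\le q$. If $\Lambda$ is convex, then it is the maximum of $s'\cdot\omega$ over all slopes $s'$, and $\omega\in C_s$ implies $\omega_J\in C_s$.*

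*Proof.* Take an interior point $\omega$ of $C_s$ near which every $h_\alpha$ is linear. Suppose $h_\alpha(\omega)=\Lambda(\omega)$. The function $h_\alpha-\Lambda$ is nonnegative, linear near $\omega$, and zero at $\omega$, so it vanishes nearby. Hence $s$ is a vertex of $P_\alpha$, optimal for $\omega$.

Let $I$ be the set of $k$ for which equality holds in (8). Since $s$ is a vertex, the matrix $(a_{\alpha jk})_{j\in J,\,k\in I}$ has rank $|J|$. By complementary slackness, every minimizer in (4) satisfies

$$y_k=0\quad(k\notin I),\qquad a_{\alpha j}\cdot y=\omega_j\quad(j\in J).$$

The minimizers therefore form a set of dimension at most $|I|-|J|\le q-|J|$.

A convex piecewise linear function is the maximum of its linear pieces. For $\omega\in C_s$ this gives $s\cdot\omega=s\cdot\omega_J\le\Lambda(\omega_J)\le\Lambda(\omega)=s\cdot\omega$. □

### 2.3 Holomorphic losses

We use the following case of [8, Theorem 1.1]. If $\phi(\zeta,w)$ is smooth and plurisubharmonic on $\mathbb C^\ell\times\overline B$, then the logarithm of

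$$\mathcal B(\zeta)=\sup\Big\{|g(0)|^2:g\text{ holomorphic on }B,\ \int_B|g|^2e^{-\phi(\zeta,w)}\,\mathrm dw\le1\Big\}$$

is plurisubharmonic.

**Proposition 2.3.** *For a holomorphic family, $\Lambda$ is convex. If $s$ is a slope with support $J$, then $p(\omega)\le n-|J|$ for every $\omega\in C_s$.*

*Proof.* By Lemma 2.1 we may assume $K_j=\sum_k|g_{jk}|^2$. Take $\phi=\sum_{j,k}|e^{\zeta_j/2}g_{jk}(w)|^2$. Then $\log\mathcal B$ depends only on $\theta=\operatorname{Re}\zeta$, so it is convex in $\theta$.

Constant functions give $\mathcal B\ge1/\mathcal Y$. For the reverse bound, fix $t$ such that the polydisc $\{y\ge t\mathbf 1\}$ of each chart maps into $B$. The part of this polydisc with $y\in Q_\alpha(\theta)$ is a union of tori on which $\phi$ is uniformly bounded. The mean of $|g\circ\pi_\alpha|^2$ over each torus is at least $|g(0)|^2$, because the chart is centered over $0$. Thus

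$$\int_B|g|^2e^{-\phi}\,\mathrm dw\ge c\,|g(0)|^2I_\alpha(\theta)\qquad\text{for every }\alpha.$$

By (5), $\mathcal B\asymp1/\mathcal Y$. Now (6) gives

$$\log\mathcal B(L\omega)=L\Lambda(\omega)-p(\omega)\log L+O(1).$$

Convexity at order $L$ shows that $\Lambda$ is convex. On the convex cone $C_s$ the first term is linear, so convexity at order $\log L$ shows that $p$ is concave there.

Fix $\omega\in C_s$ and $0<t<1/n$. As $\omega'$ ranges over the interior of $C_s$, the points $(1-t)\omega+t\omega'$ fill an open subset of $C_s$. Applying Lemma 2.2 at a suitable one gives

$$n-|J|\ge(1-t)p(\omega)>p(\omega)-1.$$

Since $p(\omega)$ is an integer, the claim follows. □

**Remark 2.4.** In the holomorphic case, $\bigcap_\alpha P_\alpha$ is the local LCT-polytope of Libgober and Mustață [13]. It equals $\{s\ge0:s\cdot\omega\le\Lambda(\omega)\text{ for all }\omega\ge0\}$. By convexity, its vertices arise from slopes by setting coordinates to zero. Hence each vertex has at most $n$ nonzero coordinates, whatever the number of ideals.

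## 3 Local geometry

### 3.1 Dual complexes

We first absorb the weights and the localizer into the losses. Choose $N$ such that every $N/\omega_j$ is an even integer, and put

$$G_j=K_j^{N/\omega_j}+R^{N/\omega_0}\qquad(1\le j\le\ell).$$

Comparing sublevel sets in Lemma 2.1 gives, for nonempty $S$,

$$\mathcal Z_S(A)\asymp\int_B\exp\Big(-A^N\sum_{j\in S}G_j\Big)\,\mathrm dw. \tag{10}$$

Let $\Bbbk=\mathbb R$ in the real case and $\Bbbk=\mathbb C$ in the holomorphic case. Each $G_j$ is comparable to the sum of the squared moduli of generators of an ideal $\mathfrak b_j$ containing a power of the maximal ideal $\mathfrak m$. Truncating Taylor series, we regard $\mathfrak b_j$ as an $\mathfrak m$-primary ideal of $\Bbbk[x_1,\dots,x_q]$. Put $\mathfrak b_S=\sum_{j\in S}\mathfrak b_j$.

From here through Section 4.1, the functions $\Lambda(\cdot)$ and $p(\cdot)$ refer to the family $(G_j)$. Thus

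$$\Lambda_S=N\Lambda(\mathbf 1_S),\qquad m_S=p(\mathbf 1_S)+1. \tag{11}$$

Assume $q\ge2$. Take a log resolution $Y\to\mathbb A^q$ of all the $\mathfrak b_S$, obtained by blowing up smooth centers that are defined over $\Bbbk$ and lie over $0$. Let $\mathcal D$ be the dual complex of the complex exceptional divisor. After further blow-ups it is simplicial [14, Remark 10]. Let $\mathcal D_\Bbbk$ consist of the simplices whose strata have a $\Bbbk$-point, so that $\mathcal D_{\mathbb C}=\mathcal D$.

For a vertex $E$, let $\beta_E$ be one plus the order of the Jacobian along $E$. Put $u_j(E)=\operatorname{ord}_E(\mathfrak b_j)/\beta_E$ when $\Bbbk=\mathbb C$, and twice this when $\Bbbk=\mathbb R$. Extend $u=(u_j)$ affinely over each simplex. In charts of $Y$, formula (4) says that

$$\Lambda(\omega)\le c\iff\omega\le c\,u(v)\text{ for some }v\in\mathcal D_\Bbbk. \tag{12}$$

Since $\mathfrak b_S$ becomes principal on $Y$, at each point one of the monomials generating the $\mathfrak b_j$, $j\in S$, divides the others. Hence $\min_{j\in S}u_j$ is affine on each simplex.

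For an $\mathfrak m$-primary ideal $\mathfrak c$ resolved by $Y$ and a rational $c>0$, let $\mathcal N(\mathfrak c,c)$ be the full subcomplex of $\mathcal D$ on the vertices with $c\operatorname{ord}_E\mathfrak c\ge\beta_E$.

### 3.2 The complex at the threshold

A complex is *pure* if its maximal simplices all have the same dimension. Homology is reduced, so the empty complex has nonzero homology in degree $-1$. The next proposition collects known results.

**Proposition 3.1.** *Let $c=\min_E\beta_E/\operatorname{ord}_E\mathfrak c$, let $\mathcal N=\mathcal N(\mathfrak c,c)$, and let $L$ be the link in $\mathcal N$ of a nonempty simplex.*

1. *$\mathcal N$ is pure.*
2. *$\widetilde H_i(L;\mathbb Q)=0$ for $i<\dim L$.*
3. *A nonempty simplex of codimension one lies in at most two maximal simplices.*
4. *A nonzero reduced cycle of degree $\dim L$ in $L$ involves every maximal simplex of $L$.*

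*Proof.* Take $M>c$ general linear combinations $g_i$ of generators of $\mathfrak c$, and put $\Delta=(c/M)\sum_i\operatorname{div}g_i$. By Bertini's theorem, $(\mathbb C^q,\Delta)$ is log canonical, $Y$ resolves it, and $\mathcal N$ is the dual complex of the coefficient-one part of its log pull-back.

By [14, Proposition 11 and its proof], $\mathcal N$ is PL homeomorphic to the dual complex of a dlt modification of this pair. Every stratum of that modification lies over $0$. By adjunction it is a projective dlt log Calabi–Yau pair, whose dual complex is the link of the corresponding cell. We use three facts:

- The minimal strata over $0$ are birational to one another, and so have equal dimension [15, Theorem 4.40].
- The dual complex of a projective dlt log Calabi–Yau pair is empty, connected, or two points [15, Proposition 4.37].
- Its rational cohomology vanishes in all degrees strictly between $0$ and its dimension [10, Theorem 2].

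These give statements 1–3 for the dlt modification. The statements depend only on local dimension and local homology, so they hold for $\mathcal N$.

By statement 2, all links of positive dimension in $L$, including $L$ itself, are connected. Any two maximal simplices of $L$ are therefore joined by a chain in which neighbors share a face of codimension one. By statement 3, a top-degree cycle involves both neighbors or neither. This proves statement 4. □

### 3.3 Three real parameters

Let $\Bbbk=\mathbb R$ and $q=3$. The first half of the next proof uses the collapsing method of de Fernex, Kollár and Xu [14]. Nakamura [16] proves a related contractibility theorem for projective log Fano pairs.

**Lemma 3.2.** *If $\mathfrak c$ is defined over $\mathbb R$, then $\mathcal N(\mathfrak c,c)\cap\mathcal D_{\mathbb R}$ is connected or empty.*

*Proof.* We may assume that $\mathcal N=\mathcal N(\mathfrak c,c)$ is nonempty. We first work over $\mathbb C$ and show that $\mathcal N$ is $\mathbb F_2$-acyclic.

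Increase $c$ slightly, leaving $\mathcal N$ unchanged, so that no $\delta_E=c\operatorname{ord}_E\mathfrak c-\beta_E$ is zero. Let $E_+$ and $E_-$ be the sums of the exceptional divisors with $\delta_E>0$ and $\delta_E<0$. Write $\mathfrak c\mathcal O_Y=\mathcal O_Y(-F)$, and choose a general effective $H\sim_{\mathbb Q}-cF$ with small coefficients. For small rational $\varepsilon>0$, put $\Gamma=E_++(1-\varepsilon)E_-+H$. Then $(Y,\Gamma)$ is dlt, and its log canonical divisor satisfies

$$K_Y+\Gamma\sim_{\mathbb Q}-\sum_E\delta_EE-\varepsilon E_-=D_--D_+,$$

where $D_\pm$ is effective with support $E_\pm$.

Run the minimal model program for this pair over $\mathbb C^3$. It exists and terminates in dimension three [17]. Consider a step with extremal ray $\rho$.

- If a component of $E_+$ is positive on $\rho$, the dual complex of $E_+$ collapses to the new one. This is [14, Theorem 19].
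- Otherwise $D_-\cdot\rho<D_+\cdot\rho\le0$, so the exceptional locus lies in a component of $E_-$. That component has coefficient in $(0,1)$ in a dlt pair, so it contains no log canonical center. The dual complex is then unchanged [14, Section 3].

On the final model $Y'$, the divisor $D_--D_+$ is relatively nef. By the negativity lemma [18, Lemma 3.39], $D_+-D_-$ is effective, and its support either contains or misses the fiber over $0$. So $E_-$ has been contracted. The transform $E'_+$ of $E_+$ is nonempty, since its dual complex is, and hence it is the whole fiber. In particular it is connected.

The preimage $O\subset Y'$ of a small ball deformation retracts to $E_+'$. The set $O\setminus E'_+$ is a punctured ball in $\mathbb C^3$, and normality makes $\pi_1(O\setminus E_+')\to\pi_1(O)$ surjective. Hence $E_+'$ is simply connected. The first cohomology of its dual complex injects into $H^1(E_+';\mathbb F_2)=0$. Thus $\mathcal N$ is connected and $H_1(\mathcal N;\mathbb F_2)=0$. Finally, $\mathcal D$ is contractible [14, Theorem 2] and has dimension at most two, so $H_2(\mathcal N;\mathbb F_2)\subseteq H_2(\mathcal D;\mathbb F_2)=0$.

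Now let $\iota$ denote complex conjugation, which acts on $\mathcal D$ and $\mathcal N$. Each exceptional divisor is smooth over $\mathbb R$, so distinct conjugate components are disjoint. The fixed set $\mathcal D^\iota$ is therefore a subcomplex containing $\mathcal D_{\mathbb R}$. A triangle of $\mathcal D^\iota$ corresponds to a single point fixed by conjugation, so it belongs to $\mathcal D_{\mathbb R}$.

Smith's theorem says that the fixed set of a simplicial involution of a finite $\mathbb F_2$-acyclic complex is $\mathbb F_2$-acyclic [19, Chapter III]. It applies to both $\mathcal D$ and $\mathcal N$. The complex $\mathcal D_{\mathbb R}$ is also connected. Indeed, each blow-up is a proper surjection on real points with connected fibers, so the real fiber over $0$ is connected.

Join two vertices of $\mathcal N\cap\mathcal D_{\mathbb R}$ by a simple edge path $\gamma$ in $\mathcal N^\iota$ and by an edge path $\gamma'$ in $\mathcal D_{\mathbb R}$. Modulo two, $\gamma+\gamma'$ bounds a sum of triangles of $\mathcal D^\iota$. These triangles lie in $\mathcal D_{\mathbb R}$, so every edge of $\gamma$ does too. □

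**Proposition 3.3.** *In the real case with $d\le3$, the function $\Lambda$ is convex.*

*Proof.* Suppose first that $d=3$, and let $\mathcal P=\{\omega\ge0:\Lambda(\omega)\le1\}$, a compact set. We claim that

$$\mathcal P\cap\{\omega:s^{(i)}\cdot\omega\ge c_i\text{ for all }i\} \tag{13}$$

is connected or empty, for any finitely many vectors $s^{(i)}\ge0$ and reals $c_i$.

A decreasing intersection of compact connected sets is connected, so we may assume that the data are rational and that the $s^{(i)}$ are positive. Constraints with $c_i\le0$ can be discarded, and $\mathcal P$ itself is star-shaped. We may thus take all $c_i=1$. Choose a common denominator $M$, and let $Y$ also resolve

$$\mathfrak c=\sum_i\prod_j\mathfrak b_j^{Ms_j^{(i)}}.$$

Then $\min_is^{(i)}\cdot u$ is affine on simplices. The subset of $\mathcal D_{\mathbb R}$ where it is at least one deformation retracts to $\mathcal N(\mathfrak c,2/M)\cap\mathcal D_{\mathbb R}$. By Lemma 3.2 this subset is connected or empty. By (12), each point of (13) is joined to its image under $u$ by a segment inside (13). This proves the claim.

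We finish with the connectedness argument familiar from minimax theorems. Let $\omega^*\ge0$ lie outside $\mathcal P$, and put $f_j(\omega)=\omega_j-\omega_j^*$. By monotonicity, the $f_j$ are nowhere all nonnegative on $\mathcal P$. For $0\le t\le1$, put

$$X_t=\mathcal P\cap\{tf_1+(1-t)f_2\ge0\}\cap\{f_j\ge0\text{ for }j\ge3\}.$$

Each $X_t$ is connected or empty, and lies in the disjoint union $X_0\cup X_1$. If none were empty, the sets $\{t:X_t\cap X_0\ne\varnothing\}$ and $\{t:X_t\cap X_1\ne\varnothing\}$ would partition $[0,1]$ into two nonempty closed sets. Hence $f_1,f_2$ can be replaced by one convex combination.

Repeating this step gives an affine function that is negative on $\mathcal P$ and zero at $\omega^*$. So $\mathcal P$ is convex, and so is its gauge $\Lambda$.

If $d<3$, adjoin variables $x'\in\mathbb R^{3-d}$ and replace $G_j$ by $G_j+\|x'\|^{2M}$. By (5), this adds $(3-d)\max_j\omega_j/(2M)$ to $\Lambda(\omega)$. Let $M\to\infty$. □

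## 4 Helly numbers

### 4.1 Matching the multiplicity

Let $\Bbbk=\mathbb C$, $n\ge2$ and $c=\Lambda(\mathbf 1)$. Put $\mathcal N_S=\mathcal N(\mathfrak b_S,c)$, so that $\mathcal N_{S\cup T}=\mathcal N_S\cap\mathcal N_T$. Call $S$ *exact* if $\Lambda(\mathbf 1_S)=c$. Supersets of exact sets are exact. For exact $S$, Proposition 3.1 applies to $\mathcal N_S$, and

$$\mathcal N_S=\{v\in\mathcal D:c\,u_j(v)\ge1\text{ for all }j\in S\},\qquad p(S):=p(\mathbf 1_S)=\dim\mathcal N_S.$$

A *cut* of an exact set $S$ is an inclusion-minimal set $T$ with $p(S\cup T)<p(S)$. Call a slope $s$ *active* if $s\cdot\mathbf 1=c$.

**Lemma 4.1.** *Let $T$ be a cut of $S$, and put $k=p(S)-p(S\cup T)$. Then $|T|\le k+1$, and $T$ meets the support of an active slope.*

*Proof.* For the first claim, assume $|T|\ge2$. Choose a maximal simplex of $\mathcal N_{S\cup T}$, and let $L_J$ be its link in $\mathcal N_{S\cup J}$ for $J\subseteq T$. Then $L_J\cap L_{J'}=L_{J\cup J'}$ and $L_T=\varnothing$. For $J\ne T$, minimality and purity show that $L_J$ is pure of dimension $k-1\ge0$.

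Let $\varnothing\ne J\ne T$. If $\widetilde H_{k-1}(L_J;\mathbb Q)\ne0$, then Proposition 3.1(4) gives $L_J=L_\varnothing$. This would imply $L_{T\setminus J}=L_T=\varnothing$, which is impossible. By Proposition 3.1(2), $L_J$ is therefore $\mathbb Q$-acyclic.

The homological nerve theorem shows that $\bigcup_{j\in T}L_{\{j\}}$ has the rational homology of a sphere of dimension $|T|-2$. Hence $|T|-2\le k-1$.

For the second claim, put $\omega^\varepsilon=\mathbf 1_S+(1+\varepsilon)\mathbf 1_T$. Suppose $\Lambda(\omega^\varepsilon)\le c$ for some $\varepsilon>0$. By (12), some $v\in\mathcal N_S$ has $c\,u_j(v)>1$ for all $j\in T$. A neighborhood of $v$ in $\mathcal N_S$ then lies in $\mathcal N_{S\cup T}$. It has dimension $p(S)$ by purity, a contradiction.

Thus one slope $s$ satisfies $s\cdot\omega^\varepsilon>c$ along a sequence $\varepsilon\to0$. Since $s\ge0$ and $s\cdot\mathbf 1\le c$, this slope is active and $s\cdot\mathbf 1_T>0$. □

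**Theorem 4.2.** *Some exact set $S$ with $|S|\le\max(3,2n-2)$ satisfies $p(S)=p(\mathbf 1)$.*

*Proof.* Replace the family by a minimal subfamily $U$ with the same values of $\Lambda(\mathbf 1)$ and $p(\mathbf 1)$. Starting from an exact $S\subseteq U$, adjoin cuts until the dimension reaches $p(U)$. By minimality, the resulting set is $U$. A cut that lowers the dimension by $k$ has at most $k+1\le2k$ elements, so

$$|U\setminus S|\le2\big(p(S)-p(U)\big). \tag{14}$$

Let $J$ be the support of an active slope. It is nonempty and exact by Lemma 2.2, and $p(J)\le n-|J|$ by Proposition 2.3. Therefore

$$|U|\le2n-|J|-2p(U)\le2n-1. \tag{15}$$

This proves the theorem for $n=2$. Suppose that $n\ge3$ and $|U|=2n-1$. We derive a contradiction in three steps.

*Step 1: consequences of equality.* By (15), $p(U)=0$ and every active slope is supported on one index. By Lemma 4.1, every cut contains an index $j$ such that $\{j\}$ is exact. By (14), every exact set with one or two elements has $p=n-1$.

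Call an exact set $S$ *tight* if $|U\setminus S|=2p(S)$. Exact singletons are tight. If $S$ is tight and a cut $T$ lowers its dimension by $k$, then

$$2p(S)=|T|+|U\setminus(S\cup T)|\le(k+1)+2(p(S)-k).$$

Hence $k=1$, $|T|=2$, and $S\cup T$ is tight.

*Step 2: a cut divides the link in two.* Fix a vertex of $\mathcal N_U$, and now let $L_S$ be its link in $\mathcal N_S$. We claim that $\widetilde H_{p(S)-1}(L_S;\mathbb Q)\ne0$ for tight $S$, and that

$$L_S=L_{S\cup\{a\}}\cup L_{S\cup\{b\}}\qquad\text{for every cut }\{a,b\}\text{ of }S. \tag{16}$$

We use induction on $r=p(S)$. If $r=0$, the link is empty and there are no cuts. If $r>0$, the two complexes on the right of (16) have no homology in degree $r-2$, by Proposition 3.1(2). Their intersection does have homology in that degree, by induction. The Mayer–Vietoris sequence gives a nonzero $(r-1)$-cycle in their union. By Proposition 3.1(4), the union is all of $L_S$.

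*Step 3: one loss is redundant.* Label the indices so that $\{1\}$ is exact, $\{2,3\}$ is a cut of $\{1\}$, and $\{4,5\}$ is a cut of $\{1,2,3\}$. The last cut exists because $p(\{1,2,3\})=n-2>0$. By Step 1 we may assume that $\{2\}$ and $\{4\}$ are exact. We now omit braces in index sets.

By minimality of the last cut, $\mathcal N_{1234}$ contains an $(n-2)$-simplex $\sigma$. Suppose that $\mathcal N_{124}$, $\mathcal N_{134}$ and $\mathcal N_{234}$ all have dimension $n-1$. By purity, each has an $(n-1)$-simplex containing $\sigma$. These three simplices are distinct, since $p(123)=n-2$. They all lie in $\mathcal N_4$, contrary to Proposition 3.1(3).

We can therefore write $\{1,2,3\}=\{i,a,b\}$ with $i\in\{1,2\}$ and $p(ia4)<n-1$. Both $\{a,b\}$ and $\{a,4\}$ are cuts of the tight set $\{i\}$. By (16),

$$L_i=L_{ia}\cup L_{ib}=L_{ia}\cup L_{i4}.$$

In each union, the two pure complexes share no maximal simplex. Hence $L_{ib}=L_{i4}$, and so $L_{U\setminus\{4\}}=L_U=\varnothing$. Purity gives $p(U\setminus\{4\})=0$, which contradicts the minimality of $U$. □

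### 4.2 Lower bounds

We return to the original losses and take $\omega_1=\dots=\omega_\ell=1$.

**Example 4.3.** The following families show that the bounds are optimal.

1. *Coordinates.* For $K_j=|x_j|^2$, $1\le j\le q$, and $\omega_0<1$, removing any loss lowers both $\Lambda$ and $\lambda$.

2. *Three lines.* On $\mathbb C^2$, take the squared moduli of $x_1x_2$, $x_1(x_1+x_2)$ and $x_2(x_1+x_2)$, with $\omega_0<1/2$. Their sum is comparable to $|x_1|^4+|x_2|^4$, so $\mathcal Z\asymp A^{-1}$. In suitable linear coordinates, the sum of any two is comparable to $|x_1|^4+|x_1x_2|^2$. Lemma 2.1 gives $\mathcal Z_S\asymp A^{-1}\log A$ for each pair.

3. *Opposite monomials.* On $\mathbb C^n$, take the squared moduli of the $2n-2$ monomials $(x_1\cdots x_n)^2(x_i/x_n)^{\pm1}$, $i<n$, with $\omega_0<1/(2n)$. Splitting $R$ into its $n$ terms, program (4) minimizes $\sum_ky_k$ subject to
$$y_k\ge\omega_0,\qquad2\sum_ky_k\pm(y_i-y_n)\ge1.$$
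Its value is $1/2$, attained only at $y=\mathbf 1/(2n)$. Removing any loss leaves a segment of feasible points with $\sum_ky_k=1/2$. Hence $\mathcal Z_S/\mathcal Z\to\infty$ for every proper $S$.

**Proposition 4.4.** *Let $\ell\ge2$ and $(\xi,x)\in\mathbb R^2\times\mathbb R^2$. Put*

$$l_i=x_2-ix_1\quad(1\le i\le\ell),\qquad P=\prod_{i=1}^\ell l_i,\qquad P_j=P/l_j,$$

$$g=\|\xi\|^2+P^2-\|x\|^{2\ell+2},\qquad K_j=g^2+P_j^{24}.$$

*Then every nonempty proper subset $S$ satisfies*

$$\lambda_S\le\frac12+\frac1{8\ell}<\frac12+\frac1{8(\ell-1)}\le\lambda. \tag{17}$$

*Proof.* Let $V_S(\varepsilon)$ be the volume of the set of points in a small ball with $|g|\le\varepsilon$ and $|P_j|\le\varepsilon^{1/12}$ for all $j\in S$. By Lemma 2.1, $V_S(\varepsilon)=\varepsilon^{2\lambda_S+o(1)}$.

For fixed $x$, the set of $\xi$ with $|g|\le\varepsilon$ has area at most $2\pi\varepsilon$. It is empty unless $P^2\le\|x\|^{2\ell+2}+\varepsilon$. Its area is at least $\pi\varepsilon$ when $P^2\le\|x\|^{2\ell+2}$.

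Consider the full family. The forms $P_j$ have degree $\ell-1$ and no common zero on the unit circle. Thus $\|x\|\le r:=C\varepsilon^{1/(12(\ell-1))}$. Moreover, either $P^2\le2\|x\|^{2\ell+2}$ or $P^2\le2\varepsilon$.

In the first case, the direction of $x$ is within $C\|x\|$ of one of the lines $l_i=0$, because $P$ has simple zeros on the circle. This region has area $O(r^3)$. In the second case, some $|l_i|$ is at most $(2\varepsilon)^{1/(2\ell)}$, and the area is $O(\varepsilon^{1/(2\ell)})$. Since $2\ell\le4(\ell-1)$,

$$V(\varepsilon)\le C\varepsilon^{1+1/(4(\ell-1))}.$$

Now suppose $i\notin S$. For a small constant $\delta>0$, consider

$$0<x_1<\varepsilon^{1/(12\ell)},\qquad|l_i|\le\delta x_1^2.$$

On this region $|P|\le\|x\|^{\ell+1}$, and $|P_j|\le x_1^\ell\le\varepsilon^{1/12}$ for every $j\ne i$. Its area is a constant times $\varepsilon^{1/(4\ell)}$. Hence $V_S(\varepsilon)\ge c\,\varepsilon^{1+1/(4\ell)}$, and (17) follows. □

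**Remark 4.5.** For $d\ge5$ the gap can be of order $d$. Take $\xi\in\mathbb R^{d-2}$, $N=M(\ell-1)$, and

$$K_j=(\|\xi\|^2-\|x\|^{2N})^2+P_j^{4M}.$$

The full sum is comparable to $\|\xi\|^4+\|x\|^{4N}$, so $\lambda>(d-2)/4$. If $i\notin S$, consider points arbitrarily near $0$ with $l_i=0$ and $\|\xi\|=\|x\|^N>0$. There $\|\xi\|^2-\|x\|^{2N}$ and $l_i$ are part of a coordinate system, which gives $\lambda_S\le1/2+1/(4M)$.

Conversely, a loss vanishing to order $o$ has learning coefficient between $1/o$ and $d/o$. A single loss of least order therefore always attains at least $\lambda/d$. In the worst case, any bounded number of real losses improves on this guarantee by at most an absolute constant factor.

### 4.3 Proof of the main theorem

*Proof of Theorem 1.3.* Pass to the family $(G_j)$ by (10). Its function $\Lambda(\cdot)$ is convex, by Proposition 2.3 in case (a) and Proposition 3.3 in case (b). Choose a slope $s$ with $\mathbf 1\in C_s$, and let $S$ be its support. Lemma 2.2 gives $|S|\le q$ and $\Lambda(\mathbf 1_S)=\Lambda(\mathbf 1)$. By (11), this proves (b) and the first statement of (a).

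For $n\ge2$, statement (3) follows from Theorem 4.2, (11) and (2). For $n=1$, the set just chosen has $m_S=1$ by Proposition 2.3. Since $\mathcal Z_S\ge\mathcal Z$ and $\Lambda_S=\Lambda$, it already satisfies (3). Example 4.3 proves optimality.

For the bounds on $\lambda$, take $\omega_1=\dots=\omega_\ell=1$ and let $\omega_0\to0$ through rationals. One set $S$ of the required size satisfies $\Lambda_S=\Lambda$ along a subsequence, and (9) gives $\lambda_S=\lambda$.

Proposition 4.4 proves (c) for $\lambda$ when $d=4$. Adjoining variables on which the losses do not depend gives every $d\ge4$. By (9), the strict inequalities persist for $\Lambda$ when $\omega_0$ is small. □

**Remark 4.6.** Part (a) also applies to some real models in every dimension. Suppose $K_j=\sum_kg_{jk}^2$ with real analytic residuals, and mark the complexified family $\sum_k|g_{jk}|^2$ by a superscript $\mathbb C$. Since $\mathcal D_{\mathbb R}\subseteq\mathcal D$, we have $2\Lambda_S\ge\Lambda_S^{\mathbb C}$, and equality implies $m_S\le m_S^{\mathbb C}$. Hence $d$ losses attain the exponent whenever the full family satisfies $2\Lambda=\Lambda^{\mathbb C}$. If also $m=m^{\mathbb C}$, then (3) holds with $n=d$. Both conditions hold when $\omega_1=\dots=\omega_\ell$ and the residuals together generate a monomial ideal. An example is rank-one matrix sensing at the origin with any spanning set of measurements.
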